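# Nearly matching exact-arithmetic conjugate gradients in low precision without storing directions

Claude

*Autonomous unpublished manuscript*

**Summary**

Rounding errors delay the conjugate gradient (CG) method. The usual remedies, such as reorthogonalization and BFGS-like updates of the preconditioner, store many long vectors. We prove that this storage is asymptotically unnecessary, whatever the distribution of the eigenvalues.

Let $M$ be symmetric positive definite of order $n$. Widen every eigenvalue that is multiple, or closer than $\delta$ to another one, into an interval of radius $\delta$. Let $k$ be the least degree of a residual polynomial bounded by $1/2$ on the resulting spectrum. If nothing is widened, $k$ is the number of iterations that exact CG needs to halve the error for the worst right-hand side.

We give a randomized solver that uses $k\Gamma$ products with $M$, arithmetic with $\Gamma$ bits, $n\Gamma+\mathrm{poly}(k,\ell)$ bits of storage, and $nk\Gamma+\mathrm{poly}(k,\ell)$ further bit operations. Here $\ell$ is logarithmic in $n$, the condition number, $1/\delta$ and the inverse tolerance, and $\Gamma=\ell^{O(1)}2^{O(\sqrt{\log k})}$. The result applies to KKT systems with a frozen constraint preconditioner. It is asymptotic: it improves on full reorthogonalization when $k$ lies between a power of $\ell$ and a small power of $n$.

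**KEYWORDS**

conjugate gradient method, constraint preconditioners, deflation, finite precision arithmetic, sketching

## 1 | INTRODUCTION

Each iteration of an interior point (IP) method for convex quadratic programming requires the solution of a Karush–Kuhn–Tucker (KKT) system

$$\begin{bmatrix}G&A^T\\ A&0\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}d_1\\d_2\end{bmatrix},\tag{1}$$

where $G$ is symmetric positive definite (SPD) and $A$ has full row rank. A constraint preconditioner (CP) makes CG applicable to (1) [1, 2]. Since a CP is expensive to factorize, one would like to keep it for several IP iterations.

Bergamaschi, De Simone, di Serafino and Martínez [1] observed that CG with such a frozen CP quickly loses orthogonality. Their BFGS-C procedure stores the first $q$ directions and uses them in a limited-memory update of the type studied in [3]. They proved that this update changes nothing in exact arithmetic, and yet it saves iterations in their experiments. The stored vectors therefore serve only to recover convergence that rounding has destroyed. This raises the question studied here: how much storage does it take to recover essentially all of it?

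The possible loss is large. Greenbaum [4] bounds finite precision CG through polynomials that are small on intervals around the eigenvalues; see [5] for a recent proof. Musco, Musco and Sidford [6] give matrices of condition number $\kappa$ for which exact CG needs $O(\log^2\kappa)$ iterations, while this bound, at logarithmic precision, requires $\Omega(\kappa^{1/5})$. Full reorthogonalization prevents loss of orthogonality, but $k$ iterations then cost $nk$ words and $nk^2$ operations. Selective and partial reorthogonalization [7, 8] still store the basis.

Two recent lines of work come closest to ours.

- Kelner [9] solves sparse systems in $\tilde O(n\cdot\mathrm{nnz}\cdot\log(\kappa/\varepsilon))$ bit operations. This matches the $n$-step termination of exact CG, but not its faster convergence on favorable spectra.
- Sketched preconditioners handle a single cluster with large outliers [10]. The bit complexity of systems with outliers is Problem 2.9 of [11], which also reports progress by Liu, Nguyen, Peng and Yang on large outliers.

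To our knowledge, no earlier method follows the exact CG count on arbitrary spectra with $nk^{o(1)}$ storage or $nk^{1+o(1)}$ vector work. We obtain both, up to logarithmic factors and an additive polynomial in $k$.

The method deflates eigenvectors of which it keeps only short random sketches. It detects an unwanted component by running the iteration ahead until that component shows in the sketch. It then returns to the point where the component was tiny and cancels it with a random vector. This correction is so small that it acts on the other components like a rounding error.

Several ingredients are borrowed. Purging components according to their growth is the idea of selective orthogonalization [7]. Eigenpairs are extracted from sketches in [12], and shifts are ordered as in [13]. Our analysis is guided by the potential-theoretic description of superlinear convergence in [14].

Section 2 states the main theorem. Section 3 shows how to deflate eigenvectors that are known only through sketches, and Section 4 shows how to find them. Section 5 completes the proof and counts the cost. Section 6 contains concluding remarks.

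Throughout, $\|\cdot\|$ is the 2-norm. Eigenvalues are counted with multiplicity, and $\{y_\lambda\}$ is a fixed orthonormal eigenbasis. We call $y_\lambda^Tz$ the $\lambda$-component of $z$.

## 2 | CONSTRAINT PRECONDITIONERS AND MAIN RESULT

Let $E$ be the positive diagonal $(1,1)$ block of a CP, possibly from an earlier IP iteration. Put

$$\mathcal P=I-E^{-1/2}A^T(AE^{-1}A^T)^{-1}AE^{-1/2},\qquad M=\mathcal PE^{-1/2}GE^{-1/2}\mathcal P+I-\mathcal P .$$

If $Au_1^{(0)}=d_2$, then $u_1=u_1^{(0)}+E^{-1/2}x$, where $Mx=\mathcal PE^{-1/2}(d_1-Gu_1^{(0)})$. The matrix $M$ is SPD and has the same set of eigenvalues as the preconditioned KKT matrix. A product with $M$ takes one product with $G$ and two solves with the CP. It therefore suffices to treat a general SPD system $Mx=b$ of order $n$.

Fix $0<\delta\le1$. An eigenvalue is *isolated* if it is simple and at distance at least $\delta$ from all others. Let $\Sigma_\delta$ consist of the isolated eigenvalues together with the intervals $[\lambda-\delta,\lambda+\delta]$ around the remaining ones.

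**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $\Sigma_\delta\subset[1,\kappa]$, where $\kappa\ge2$, and that some polynomial $p$ of degree at most $k$ satisfies*

$$p(0)=1,\qquad |p|\le 1/2\ \text{ on }\Sigma_\delta .\tag{2}$$

*For $0<\varepsilon\le1/2$, set*

$$\ell=\Big\lceil\log\frac{n\kappa}{\delta\varepsilon}\Big\rceil,\qquad \Gamma=\ell^C2^{C\sqrt{\log k}} .$$

*Suppose that products $Mv$ are returned with error at most $2^{-\Gamma}\|M\|\|v\|$. These errors may depend arbitrarily on the vectors submitted so far.*

*Then a randomized algorithm, given $b,k,\kappa,\delta,\varepsilon$, returns with probability at least $1-\varepsilon$ a vector $x$ with $\|b-Mx\|\le\varepsilon\|b\|$. It uses at most*

1. *$k\Gamma$ products with $M$;*
2. *$O(\sqrt{\log (k\ell)})$ vectors of length $n$, held in $\Gamma$-bit floating-point arithmetic, and $(k\ell)^C$ further bits of storage;*
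3. *$nk\Gamma^2+(k\ell)^C$ further bit operations.*

If all eigenvalues are isolated, the least $k$ in (2) is the number of iterations that exact CG needs to halve the energy norm of the error for the worst right-hand side [15]. For an explicitly given sparse matrix, the theorem gives $\mathrm{nnz}(M)\,k^{1+o(1)}\ell^{O(1)}+(k\ell)^{O(1)}$ bit operations. An unknown $k$ can be found by doubling: stop each trial at its budget and check the residual.

We now fix the parameters of the proof. We may assume that $k\le n$ (see Section 5) and that $\ell$ exceeds any given constant. Put

$$K=8k,\quad W=\ell^3,\quad \beta=2^{\lceil\sqrt{\log_2(k\ell)}\rceil},\quad P=100\beta W,\quad T=10KP^3,\quad \eta=\frac{\delta}{4K}.$$

Divide $[1,\kappa]$ into equal closed *cells* of length $\tau$, with $\eta/(4KP)\le\tau\le\eta/(2KP)$.

We write $a\lesssim a'$ if $a\le e^{O(\ell^2)}a'$, and $O_*(a)$ for a quantity of norm $\lesssim a$. Thus $n,\kappa,T,1/\tau\lesssim1$, while $e^{cW}$ dominates every hidden factor for fixed $c>0$.

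We take unit roundoff at most $e^{-3P}$. All long vectors will have norm at most $e^P$, so each operation commits an error $O_*(e^{-2P})$.

We use sparse subspace embeddings in the following form.

**Theorem 2** (Nelson and Nguyen [16]). *For $d\le e^{O(\ell)}$ there is a random $n\times r$ matrix $\Xi$, with $r=d\ell^{O(1)}$, that has the following properties.*

- *Its rows have unit norm and $\ell^{O(1)}$ nonzero entries. Each row is computable in time $\ell^{O(1)}$ from a seed of $\ell^{O(1)}$ bits.*
- *For any fixed subspace of dimension at most $d$, with probability at least $1-e^{-\ell^2}$,*

$$\tfrac12\|v\|\le\|\Xi^Tv\|\le\tfrac32\|v\|\quad\text{for all }v\text{ in the subspace}.$$

In that event we say that $\Xi$ *embeds* the subspace.

The algorithm has $O(P\ell)$ stages, followed by a final solve. Each stage has its own independent embeddings $\Omega,R,\Psi$, and the final solve has its own $\Omega$. All seeds are drawn at the outset. The *sketches* of a vector $v$ are the products $\Xi^Tv$ for all these matrices. Sketches that belong to later stages are recorded, but influence no earlier decision.

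## 3 | DEFLATION WITHOUT STORED VECTORS

In this section we are given a set $\mathcal T$ of simple eigenvalues, called the *table*, and a nonempty union $J$ of cells. They satisfy:

- **(I1)** each $\lambda\in\mathcal T$ and the sketches of $y_\lambda$ are known with error at most $e^{-P}$;
- **(I2)** every eigenvalue outside $\mathcal T$ lies in $J$.

Let $Y$ have columns $y_\lambda$, $\lambda\in\mathcal T$, and let $\Pi=I-YY^T$. We assume that $\Omega$ embeds the range of $Y$.

Let $\mu_J$ be the equilibrium measure of $J$ and $c_J\ge\tau/4$ its capacity. The Green function is $g(z)=\int\log|z-x|\,d\mu_J(x)-\log c_J$. It vanishes on $J$, and the Bernstein–Walsh inequality [17] states that

$$|f(z)|\le e^{g(z)\deg f}\max_J|f|\tag{3}$$

for every polynomial $f$. We call $g(\lambda)$ the *rate* of $\lambda$. All rates are $O(\ell)$.

Let $\zeta_1,\zeta_2,\ldots\in J$ be the quantiles of $\mu_J$ at the points of the van der Corput sequence. Define

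$$\omega_{s,t}(x)=\prod_{s<j\le t}\frac{x-\zeta_j}{c_J},\qquad \omega_t=\omega_{0,t}.$$

**Lemma 1.** *Let $\sigma=\tau/(9T^2)$, $0\le s\le t\le T$ and $x\in[0,\kappa]$.*

1. *We have $|\omega_{s,t}(x)|\lesssim e^{(t-s)g(x)}$. If $g(x)>1/T$, the reverse estimate holds too, and $\operatorname{dist}(x,J)>\sigma$.*
2. *If $\deg f<T$ and $|f|\le1$ on $J$, then $f=\sum_tc_t\omega_t$ with $|c_t|\lesssim1$. Moreover, $|f'|\lesssim1$ within distance $\sigma/2$ of $J$.*

*Proof.* Comparison with the Green function of one cell gives $g\le3\sqrt{\sigma/\tau}=1/T$ on the complex $\sigma$-neighborhood $\mathcal N$ of $J$.

If $\operatorname{dist}(z,J)\ge\sigma$, then $x\mapsto\log|z-x|$ has variation $O(\ell)$ on $J$. Any consecutive block among the first $T$ van der Corput points has unnormalized discrepancy $O(\log T)$. Koksma's inequality bounds the quadrature error by the product of these two quantities [18]. Hence

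$$\log|\omega_{s,t}(z)|=(t-s)g(z)+O(\ell^2).$$

The maximum principle extends the upper bound to $\mathcal N$, which proves item 1.

By (3), $|f|\le e$ on $\mathcal N$. Item 2 follows from Cauchy's estimate and the divided difference formula

$$c_t=\frac1{2\pi i}\oint_{\partial\mathcal N}\frac{f(z)\,dz}{c_J\,\omega_{t+1}(z)} .\qquad\square$$

Let $S$ and $\tilde\Lambda=\operatorname{diag}(\tilde\lambda)$ be the tabulated approximations of $\Omega^TY$ and of the eigenvalues. We define two operations:

$$\operatorname{read}(z)=S^+\Omega^Tz,\qquad \operatorname{inj}(a)=M\Omega(S^+)^T\tilde\Lambda^{-1}a .$$

Since $\|S^+\|\le3$, condition (I1) gives

$$\|\operatorname{read}(z)-Y^Tz\|\lesssim\|\Pi z\|+e^{-P}\|z\|,\tag{4}$$

$$\|\operatorname{inj}(a)\|\lesssim\|a\|,\qquad \|Y^T\operatorname{inj}(a)-a\|\lesssim e^{-P}\|a\|.\tag{5}$$

An *injection* is an update $z\leftarrow z-\operatorname{inj}(a)$. It replaces the projection against stored directions in the BFGS-like formula of [1, 3].

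By (4), only large components can be read directly. The next lemma measures small ones.

**Lemma 2.** *Let $1/(2KP^2)\le\gamma\le\ell^2$, and let $d$ be a positive integer with $d\gamma\le1.3P$. Suppose that $\|\Pi z\|\lesssim1$ and that, for $\lambda\in\mathcal T$,*

$$|y_\lambda^Tz|\lesssim e^{-P/2}\ \text{ if }g(\lambda)>\gamma,\qquad |y_\lambda^Tz|\,e^{dg(\lambda)}\lesssim e^{0.8P}\ \text{ if }g(\lambda)\le\gamma .$$

*Then all components $y_\lambda^Tz$ with $4\gamma/5<g(\lambda)\le\gamma$ can be computed with error*

$$\lesssim e^{-dg(\lambda)}+e^{-P-W}.$$

*This takes $4^Ld$ products and $O(L+1)$ long vectors, where $L=O(\sqrt{\log(k\ell)})$.*

*Proof.* For $i\ge0$, let *class $i$* consist of the eigenvalues with rate in $(\gamma\beta^i,\gamma\beta^{i+1}]$. Let $L$ be minimal such that all classes $i\ge L$ are empty. It satisfies the stated bound.

Let $d_0$ be the power of two in $[W/\gamma,2W/\gamma)$, and put $d_i=d_0/\beta^i$. Since all rates are below $W$, the $d_i$ with $i<L$ are integers. For $\lambda$ in class $i$,

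$$W<d_i\,g(\lambda)<P/50 .\tag{6}$$

We use the following recursion, in which $z$ is passed by value.

**Algorithm 1** ($\operatorname{Advance}(j,z,s,t)$)

For $v=s+1,\ldots,t$:

1. Set $z\leftarrow(M-\zeta_vI)z/c_J$.
2. For $i=L-1,L-2,\ldots,j$, if $d_i$ divides $v$, *clean class $i$* as follows.
   - Set $z'=\operatorname{Advance}(i+1,z,v,v+2d_i)$.
   - Set $a_\lambda=\operatorname{read}(z')_\lambda/\omega_{v,v+2d_i}(\tilde\lambda)$ for $\lambda$ in class $i$, and $a_\lambda=0$ otherwise.
   - Set $z\leftarrow z-\operatorname{inj}(a)$.

Return $z$.

We call $\operatorname{Advance}(0,z,0,d)$, apply read to the result, and divide entry $\lambda$ by $\omega_d(\tilde\lambda)$. The number $C_j$ of products per step at level $j$ satisfies $C_L=1$ and $C_j\le3C_{j+1}+1$. This gives the stated cost.

Every computed vector descends from the input along a *path* of consecutive steps and injections. A path has at most $d+4d_0\le T$ steps, because nested look-aheads add at most $\sum_i2d_i$.

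Along a path, class $i$ is cleaned every $d_i$ steps until the path enters a look-ahead for a class $i'\ge i$. At most $4d_i$ steps remain after that. Hence no point of the path is more than $5d_i$ steps past the last cleaning of class $i$. Here the input counts as cleaned.

We claim that each cleaning of class $i$ injects a vector of norm $\lesssim e^{-W}$, and leaves every $\lambda$-component in that class $\lesssim e^{-2d_ig(\lambda)}$.

We argue by induction on the order in which cleanings are completed. To bound the vectors, we use only that these two quantities were at most $1$ in earlier cleanings. The hidden constants therefore do not accumulate. By Lemma 1 and (5), every vector computed so far satisfies three bounds.

- Its projection by $\Pi$ is $O_*(1)$, by (I2).
- Its components in class $i$ are $\lesssim e^{5d_ig(\lambda)}\le e^{P/10}$.
- Its tabulated components of rate at most $\gamma$ are $\lesssim(e^{0.8P}+e^{-P}e^{1.3P})e^{4d_0\gamma}\lesssim e^{0.9P}$.

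By (4), every reading thus has error $O_*(1)$.

Consider the current cleaning, of class $i$. Injections for other classes disturb a component of class $i$ by $O_*(e^{-P})$. Replacing $\lambda$ by $\tilde\lambda$ changes $\omega_{v,v+2d_i}$ by a relative amount $O_*(e^{-P})$. The lower bound in Lemma 1 and (6) then show that $a_\lambda$ has error $\lesssim e^{-2d_ig(\lambda)}$. By (5), the component left after the injection obeys the same bound.

That bound also held $d_i$ steps earlier. So the component being removed is $\lesssim e^{-d_ig(\lambda)}\le e^{-W}$, which proves the claim.

Finally, let $4\gamma/5<g(\lambda)\le\gamma$. No injection is aimed at $\lambda$. By the claim and (5), each injection changes its component by $O_*(e^{-P-W})$. The component of the output is therefore

$$\omega_d(\lambda)\big(y_\lambda^Tz+O_*(e^{-P-W})\big).$$

The final reading adds an error $O_*(1)$. Division by $\omega_d(\tilde\lambda)$ gives the result. $\square$

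The accuracy $e^{-P-W}$ is better than that of the table. This gain will let us extend the table repeatedly without losing precision.

Given a length $1\le N\le KP^2$, put $\gamma_j=(5/4)^j/N$. Call an eigenvalue

- *slow* if its rate is at most $\gamma_{-3}$,
- *intermediate* if its rate lies in $(\gamma_{-3},\gamma_0]$,
- *fast* otherwise.

Eigenvalues outside the table are slow. Let $Y_1$ be $Y$ with its slow columns replaced by zero, and define the linear map $Fz=z-\operatorname{inj}(Y_1^Tz)$.

**Lemma 3.** *Given $z=O_*(1)$, one can generate $z_0,\ldots,z_N$ successively with $O(4^LP\ell N)$ products and $O(L+1)$ long vectors. Each $z_t$ is obtained from $(M-\zeta_tI)z_{t-1}/c_J$ by injections, and the following hold.*

1. *$z_0=z-M\Omega a+O_*(e^{-2P})$ for a known $a=O_*(1)$.*
2. *$z_0=Fz+O_*(e^{-0.6P})$, and the intermediate components of $z_0$ are $O_*(e^{-0.6P})$.*
3. *$z_t=\omega_t(M)\hat z+O_*(e^{-P-W})$, where $\hat z$ is $z_0$ with its fast components deleted. In particular, $z_t=O_*(1)$.*

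*Proof.* Let *band $j$* consist of the eigenvalues with rate in $(\gamma_j,\gamma_{j+1}]$. There are $O(\ell)$ nonempty bands with $j\ge-3$. To *purge* band $j$, we estimate its components by Lemma 2 with $\gamma=\gamma_{j+1}$ and inject the estimates.

First purge the bands $j\ge-3$ in decreasing order, with $d=\lceil0.6P/\gamma_j\rceil$. Lemma 2 applies because $d\gamma\le0.8P$ and the faster bands have already been purged. By (5), purging one band changes the other tabulated components by only $O_*(e^{-P})$. The result is $Fz+O_*(e^{-0.6P})$, and its fast and intermediate components are $O_*(e^{-0.6P})$.

Now perform $N$ steps. Purge band $j\ge0$ at time $0$ and at every multiple of $\lceil1/\gamma_j\rceil$, this time with $d=\lceil(P+W)/\gamma_j\rceil$. Let $z_t$ be the vector after the purges at time $t$.

A fast component grows by a factor $\lesssim1$ between its purges. Any other component grows by a factor $\lesssim1$ over the whole run. Inductively, the slow components remain $O_*(1)$ and all others remain $O_*(e^{-0.6P})$. Moreover, $d\gamma\le1.3P$, and $dg(\lambda)\le0.52P$ for slow $\lambda$. Hence Lemma 2 applies at every purge.

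Each purge leaves its band at size $O_*(e^{-P-W})$. All injections after time $0$ have this size too. Propagating them by Lemma 1 proves item 3. Items 1 and 2 follow from the construction of $z_0$.

Band $j\ge0$ is purged $O(N\gamma_j)$ times, each at a cost of $O(4^LP/\gamma_j)$ products. The first sweep costs $O(4^LPN)$. $\square$

## 4 | CHOICE OF THE DEFLATED EIGENVECTORS

We measure progress by a function derived from (2). The algorithm never needs to know this function.

Write $p$ as a product of exactly $k$ factors $1-sx$, allowing $s=0$. Replacing each $s$ by the nearest point of $[1/\kappa,1]$ does not increase $|p|$ on $[1,\kappa]$. We may therefore assume that

$$p(x)^8=\prod_{j=1}^K(1-x/\theta_j),\qquad 1\le\theta_1\le\dots\le\theta_K\le\kappa .$$

Define

$$V(z)=5+\log|p(z+i\eta)^8|,\qquad \operatorname{Im}z\ge0 .$$

This function has three properties.

**(V1)** We have $V(0)\ge5$ and $V\le h_0:=5+K\log(2\kappa)$ on $[1,\kappa]$. Also $|V'|\le K/\eta$ on the real line.

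**(V2)** An eigenvalue with $V(\lambda)>0$ is isolated and lies at distance less than $\delta/2$ from some $\theta_j$.

Indeed, if $\lambda$ is not isolated, the Bernstein–Walsh inequality on $[\lambda-\delta,\lambda+\delta]$ gives $V(\lambda)\le5-8\log2+K\eta/\delta<0$. If all $\theta_j$ are at distance at least $\delta/2$, then $V(\lambda)\le5-8\log2+2K\eta/\delta<0$.

**(V3)** Let $q_j$ be the monic polynomial with zeros $\theta_{\lceil aK/j\rceil}-i\eta$, $a=1,\ldots,j$. In the closed upper half-plane,

$$\log\Big|\frac{q_j(z)}{q_j(z')}\Big|=\frac jK\big(V(z)-V(z')\big)+O(\ell).$$

This is the error bound for a Riemann sum, since $\theta\mapsto\log|z-\theta+i\eta|$ has variation $O(\ell)$ on $[1,\kappa]$.

The next lemma is the reason why the total cost is nearly linear in $k$. An eigenvalue at height $h$ can be separated from all but $O(h)$ others by a polynomial of degree roughly $k/h$.

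**Lemma 4.** *Let $2<h\le h_0$ and $N=\lceil KP^2/h\rceil$. Put $\mathcal E=\{x\in\mathbb R:V(x)\le(1+1/P)h\}$. Let $\lambda$ be an eigenvalue with $(1-1/P)h\le V(\lambda)\le h$.*

*There are a set $\mathcal C_\lambda\ni\lambda$ of $O(h)$ eigenvalues and a real polynomial $f$ of degree at most $N$ such that*

- *$f(\lambda)=1$ and $|f|\lesssim1$ on $\mathcal E$;*
- *$|f|\lesssim e^{-2P}$ at every eigenvalue in $\mathcal E\setminus\mathcal C_\lambda$.*

*Proof.* The function $\rho\mapsto V(\lambda+i\rho)$ increases to infinity. Choose $w=\lambda+i\rho$ with $V(w)=3h$. Let $\mathcal C_\lambda$ consist of the eigenvalues $\mu$ with $V(\mu)>0$ and $|\mu-\lambda|<\rho$.

If $\rho<\delta$, then $\mathcal C_\lambda=\{\lambda\}$. Otherwise, (V2) assigns to distinct elements of $\mathcal C_\lambda$ distinct zeros $\theta_j$ within $2\rho$ of $\lambda$. Each such zero contributes at least $\frac12\log\frac65$ to $V(w)-V(\lambda)\le3h$, and no zero contributes negatively. Hence $|\mathcal C_\lambda|=O(h)$.

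Put $j=\lceil\ell^2K/h\rceil$ and consider the polynomial

$$\varphi(x)=\frac{\lambda-w}{x-w}\Big(1-\frac{q_j(x)}{q_j(w)}\Big).$$

By (V3), $|q_j(x)/q_j(w)|\le1/P$ on $\mathcal E$. So $(\varphi/\varphi(\lambda))^{6P}$ is $O(1)$ on $\mathcal E$. It is $O(2^{-3P})$ at points of $\mathcal E$ with $|x-\lambda|\ge\rho$.

Put $j'=\lceil3PK/h\rceil$. By (V3), $q_{j'}/q_{j'}(\lambda)$ is $O_*(1)$ on $\mathcal E$, and it is $O_*(e^{-2P})$ where $V\le0$.

Take for $f$ the real part of the product of these two polynomials. Its degree is $O(P\ell^2K/h)\le N$. $\square$

A stage at height $h>2$ starts from $\mathcal T$ and $J$ that satisfy (I1), (I2) and

- **(I3)** $V\le h$ on $J$.

**Algorithm 2** (one stage)

*Step 1: generate and sketch.* Let $N=\lceil KP^2/h\rceil$. Let $R$ be an embedding for dimension $O(h)$, with $s=h\ell^{O(1)}$ columns. Apply Lemma 3 to these columns one at a time, obtaining vectors $z_{t,l}$. Record the sketches of $z_{t,l}$ and $Mz_{t,l}$, and discard the vectors.

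Let $X$ denote the matrix whose columns are all the $z_{t,l}$ and the vectors $e^{-W}y_\lambda$, $\lambda\in\mathcal T$. It is never formed. The records and the table give

$$U=\Psi^TX+O_*(e^{-P-W}),\qquad U'=\Psi^TMX+O_*(e^{-P-W}).$$

*Step 2: extend the table.* Consider the set of $\theta\in[0,2\kappa]$ for which some $c$ satisfies

$$e^{2P+3W/2}\|(U'-\theta U)c\|^2+e^{-W/4}\|c\|^2<\|Uc\|^2 .\tag{7}$$

Take one pair $(\theta,c)$ from each connected component, scaled so that $\|Uc\|=1$. Skip it if $\theta$ is within $2e^{-W/4}$ of a value already tabulated. Otherwise accept it if, for every $l$, there are $c'$ and $\xi$ with

$$e^{2W}\|\Psi^Tz_{0,l}-(U'-\theta U)c'-\xi Uc\|^2+e^{-W/4}\|c'\|^2\le1.\tag{8}$$

For an accepted pair, tabulate $\theta$ and the sketches of $Xc/\nu$, where $\nu$ is computed from (11) below. Call the new table $\mathcal T'$.

*Step 3: shrink $J$.* Let $\mathcal S$ be the span of the tabulated approximations of $\Psi^Ty_\lambda$, $\lambda\in\mathcal T'$. For $f=\sum_{t\le N}c_t\omega_t$, put

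$$\|f\|_*^2=\sum_l\operatorname{dist}\Big(\sum_tc_t\Psi^Tz_{t,l},\ \mathcal S\Big)^2+e^{-P}\|c\|^2 .$$

Let $J'$ be the union of those cells of $J$ that contain a point $x$ with $|f(x)|\le e^{W/2}\|f\|_*$ for all such $f$.

**Lemma 5.** *With probability $1-O(ne^{-\ell^2})$, the sets $\mathcal T'$ and $J'$ satisfy (I1)–(I3) at height $(1-\frac1{4P})h$, and $|\mathcal T'|\le|\mathcal T|+s(N+1)$.*

*Proof.* For a set $\mathcal C$ of eigenvalues, let $Y_{\mathcal C}$ contain their eigenvectors. We require three events.

- $\Omega$ embeds the range of $Y$.
- $R$ embeds the range of $F^TY_{\mathcal C}$ for $O(n)$ sets $\mathcal C$. These are the single untabulated eigenvalues, the pairs of consecutive ones, and the slow part of each $\mathcal C_\lambda$.
- $\Psi$ embeds the range of $[X\ \ MX]$.

Each subspace is determined before the corresponding embedding has influenced any decision or submitted vector. Theorem 2 therefore gives the stated probability.

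Write $Z_0$ and $\hat Z$ for the matrices with columns $z_{0,l}$ and $\hat z_l$. If $\mathcal C$ contains only slow eigenvalues, then $FY_{\mathcal C}=Y_{\mathcal C}$, so $\sigma_{\min}(F^TY_{\mathcal C})\ge1$. By Lemma 3, the listed sets satisfy

$$\sigma_{\min}(Z_0^TY_{\mathcal C})\ge1/4.\tag{9}$$

*(a) Accepted entries are accurate.* Let $(\theta,c)$ satisfy (7) with $\|Uc\|=1$, and put $v=Xc$. Then

$$\|c\|\le e^{W/8},\qquad \tfrac12\le\|v\|\le3,\qquad \|(M-\theta I)v\|\lesssim e^{-P-3W/4}.\tag{10}$$

So some eigenvalue $\lambda$ is within $O_*(e^{-P-3W/4})$ of $\theta$.

Suppose that the pair is accepted and that two eigenvalues lie within $e^{-W/4}$ of $\theta$. They are untabulated, and we may take them consecutive. Choose a unit vector $y$ in the span of their eigenvectors with $y^Tv=0$. By (8),

$$z_{0,l}=(M-\theta I)Xc'+\xi v+O_*(e^{-W}),\qquad\|c'\|\le e^{W/8}.$$

Hence $|y^Tz_{0,l}|\lesssim e^{-W/8}$ for every $l$, which contradicts (9).

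Thus $\lambda$ is the only eigenvalue within $e^{-W/4}$ of $\theta$. After choosing the sign of $y_\lambda$, we get

$$v=\nu y_\lambda+O_*(e^{-P-W/2}),\qquad \nu=y_\lambda^Tv\ge1/3 .$$

It remains to compute $\nu$. Let $f_l=\sum_tc_{t,l}\omega_t$, where $c_{t,l}$ is the coefficient of $z_{t,l}$ in $Xc$. By Lemma 3,

$$\nu=\sum_lf_l(\lambda)\,y_\lambda^Tz_{0,l}+O_*(e^{-P-7W/8}).$$

Multiply by $\nu$, and substitute $z_{0,l}=Re_l-M\Omega a_l+O_*(e^{-2P})$ from item 1 of Lemma 3. Using (10) and the derivative bound of Lemma 1, we obtain

$$\nu^2=\sum_lf_l(\theta)\big(e_l^TR^Tv-\theta\,a_l^T\Omega^Tv\big)+O_*(e^{-P-3W/8}).\tag{11}$$

The sum involves only known quantities and sketches of $v$. The sketches of $y_\lambda$ are therefore obtained with error $O_*(e^{-P-3W/8})$, which is below $e^{-P}$. This proves (I1).

The eigenvectors of $\mathcal T'$ are orthonormal and lie within $e^{-P}$ of the range of $X$. This gives the bound on $|\mathcal T'|$.

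*(b) Every eigenvalue $\lambda\notin\mathcal T$ with $V(\lambda)\ge(1-1/P)h$ is accepted.* By (I2) and (I3), Lemma 4 applies to $\lambda$. Take the polynomial $f$ from that lemma, and let $\mathcal C$ be the slow part of $\mathcal C_\lambda$.

By (3), $V\le h+Kg$ on the real line. Hence $\mathcal E$ contains $J$ and every eigenvalue that is not fast. By Lemma 1, the coefficients of $f$ in the basis $\omega_t$ are $O_*(1)$.

By (9), there is $a$ with $\|a\|\le4$ such that $Z_0a$ has $\lambda$-component $1$ and zero components on the rest of $\mathcal C$. Then $f(M)\hat Za$ equals $y_\lambda$, up to $O_*(e^{-2P})$ and intermediate components of size $O_*(e^{-0.6P})$. The latter can be cancelled with the columns $e^{-W}y_\mu$ of $X$. By Lemma 3,

$$Xc=y_\lambda+O_*(e^{-P-W})\quad\text{for some }c=O_*(1).$$

So (7) holds at $\theta=\lambda$. Since $\lambda$ is isolated, (10) shows that the pair selected from this connected component has $\theta=\lambda+O_*(e^{-P})$ and $v=\nu y_\lambda+O_*(e^{-P})$. In particular, it is skipped only if $\lambda$ has already been added.

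To verify (8), let $f_1(x)=(1-f(x))/(x-\lambda)$. This polynomial is $O_*(1)$ on $J$, by Lemma 1. Using (9), choose $a'=O_*(1)$ such that

$$y_\mu^TZ_0a'=\frac{y_\mu^Tz_{0,l}}{\mu-\lambda}\qquad(\mu\in\mathcal C\setminus\{\lambda\}).$$

Comparing components gives

$$z_{0,l}=(M-\lambda I)\big(f_1(M)\hat z_l+f(M)\hat Za'\big)+(y_\lambda^Tz_{0,l})\,y_\lambda+O_*(e^{-0.6P}).$$

The vector multiplied by $M-\lambda I$ is $Xc'+O_*(e^{-P-W})$ for some $c'=O_*(1)$. Thus (8) holds.

*(c) The set $J'$ has the required properties.* Let $\Pi'$ project onto the eigenvectors outside $\mathcal T'$. The matrix $\Psi$ embeds the range of $X$, and that range contains the eigenvectors of $\mathcal T'$ up to $e^{-P}$. With Lemma 3, this shows that $\|f\|_*$ agrees, up to factors $\lesssim1$, with

$$\|\Pi'f(M)\hat Z\|+e^{-P/2}\|c\| .\tag{12}$$

All errors in this comparison are $O_*(e^{-P}\|c\|)$ and are absorbed by the second term.

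For $\lambda\notin\mathcal T'$, (9) and (12) give $|f(\lambda)|\lesssim\|f\|_*$. Hence $\lambda\in J'$, which is (I2).

Now let $x\in J$ with $V(x)\ge(1-\frac1{2P})h$. Take

$$f=\operatorname{Re}\big(q_j/q_j(x)\big),\qquad j=\lceil2WPK/h\rceil\le N.$$

By (V3) and part (b), $|f|\lesssim e^{-W}$ at all eigenvalues outside $\mathcal T'$. By (V3) and (I3), $|f|\lesssim e^W$ on $J$, so $\|c\|\lesssim e^W$. Then (12) gives $\|f\|_*\lesssim e^{-W}$. Since $f(x)=1$, the point $x$ fails the test in Step 3.

Every retained cell therefore contains a point with $V<(1-\frac1{2P})h$. By (V1), $V$ varies by at most $\frac1{2P}\le\frac h{4P}$ on a cell. This proves (I3). $\square$

## 5 | PROOF OF THEOREM 1 AND IMPLEMENTATION DETAILS

Start with $\mathcal T=\emptyset$, $J=[1,\kappa]$ and $h=h_0$. Repeat Algorithm 2, multiplying $h$ by $1-\frac1{4P}$ each time, until $h\le2$. This takes $O(P\ell)$ stages. In every stage,

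$$s(N+1)\le KP^2\ell^{O(1)}.$$

The table and the range of $[X\ \ MX]$ therefore have size at most $d_{\max}=KP^3\ell^{O(1)}$. We take every $\Omega$ and $\Psi$ to be an embedding for this dimension. A union bound makes the total failure probability smaller than $\varepsilon$. If a failure would make the algorithm exceed its budget, it stops.

We may assume that $n>d_{\max}$. Otherwise, and in particular if $k>n$, we form $M$ with $n$ products and solve directly, within the stated bounds. Some eigenvalue thus always remains untabulated, and $J$ is never empty.

**The final solve.** At the end, $V\le2$ on $J$ and $V(0)\ge5$. By (3), $g(0)\ge3/K$.

Scale $b$ to unit norm, and apply Lemma 3 to $z=b$ with $N=KW$. Put $r_t=z_t/\omega_t(0)$. Starting from $x=0$, update $x$ along the main run as follows.

- Step $t$ multiplies the residual by $I-M/\zeta_t$, so add $r_{t-1}/\zeta_t$ to $x$.
- An injection at time $t$ subtracts a vector $M\Omega a$, so add $\Omega a/\omega_t(0)$ to $x$.

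Lemma 1 gives $1/|\omega_t(0)|\lesssim e^{-3t/K}$. Hence

$$b-Mx=r_N+O_*(e^{-2P}),\qquad \|r_N\|\lesssim e^{-3W}.$$

The residual is smaller than $\varepsilon$, as required.

**Work on long vectors.** By Lemma 3, the total number of products is

$$K\,4^L(P\ell)^{O(1)}=k\,\ell^{O(1)}2^{O(\sqrt{\log k})}.$$

Only $O(L+1)$ long vectors are held at any time, and $O(P)$ bits per entry suffice. Computing all sketches of a vector, or generating $\Omega a$ or a column of $R$, takes $n(P\ell)^{O(1)}$ bit operations.

**Other work.** All remaining computations act on data of size $(k\ell)^{O(1)}$ and take polynomial time.

- Reading, computing injection coefficients and testing (8) are least squares problems.
- Condition (7) says that a symmetric matrix, quadratic in $\theta$, has a negative eigenvalue. It is decided by isolating the real roots of the determinant.
- The test in Step 3 is one polynomial inequality in $x$, because $\max_f f(x)^2/\|f\|_*^2$ is a polynomial of degree $2N$. In particular, each stage adds only $O(N)$ intervals to $J$.
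- The density of $\mu_J$ is $|q(x)|/(\pi\sqrt{|r(x)|})$, where $r$ is the monic polynomial vanishing at the endpoints of $J$. The monic polynomial $q$ has degree equal to the number of gaps, and $q/\sqrt{|r|}$ integrates to zero over each gap [19]. The determinant of this linear system for $q$ is an integral of a Vandermonde determinant of constant sign. It is therefore at least $2^{-\mathrm{poly}(k,\ell)}$ in absolute value, and polynomially many bits suffice.

It is enough to compute the shifts to within $\sigma/T$, the capacity to relative accuracy $1/T$, and the rates to within $1/T$. Since no path has more than $T$ steps, these approximations affect only the hidden constants. This completes the proof of Theorem 1. $\square$

## 6 | CONCLUSIONS

In the BFGS-C procedure of [1], stored directions compensate for rounding errors. We have shown that sketches can take over this role. For every SPD matrix, the count $k$ in (2) is attained up to the factor $\ell^{O(1)}2^{O(\sqrt{\log k})}$, with $O(\sqrt{\log(k\ell)})$ long vectors and subpolynomial precision. The table and the shifts do not depend on $b$, so they serve every right-hand side.

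The result has three limitations. Its benchmark is the worst right-hand side, with tight clusters treated as intervals. The logarithmic factors and the additive polynomial are large, and we make no claim of practical efficiency. Finally, it concerns a new method and does not analyze BFGS-C itself.

Two questions remain open: whether the overhead can be made polylogarithmic, and whether the table can be updated cheaply when $G$ changes between IP iterations.
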